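# A Censoring Threshold for Gamma Kernel Hazard Rate Estimation on the Half-Line with Heavy-Tailed α-mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can heavier censoring make a hazard rate estimator more accurate? We answer this question for the gamma kernel estimator and its mean integrated squared error over the whole half-line. The survival times are stationary with mixing coefficients $O(k^{-\beta})$, $\beta>2$, and the censoring times are i.i.d. The hazard rate $h$ is smooth and regularly varying with index below $-1/2$, and $\lim xh(x)\in(1/2,\infty]$. Let $p$ be the limiting fraction of censored values among the large observations. If $p>1/(\beta+1)$, the error is asymptotically the same as for independent data. For Weibull-type and Pareto-type tails this can fail whenever $p<1/(\beta+1)$. Below the threshold we find the worst-case exponent for Pareto-type tails, and the exact worst-case variance constant for Weibull-type tails. This constant decreases with $p$. For Weibull tails with shape in $[1/4,1/2)$, we construct survival times for which the error diverges below the threshold for every bandwidth tending to zero, whereas the estimator is consistent above it.

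*Key words and phrases.* Gamma kernel, hazard function, degree of censoring, strong mixing, extreme order statistics, mean integrated squared error.

## 1 Introduction

Censoring discards information, so one expects it to increase the estimation error. Bouezmarni and Rombouts (2006) nevertheless saw a few small decreases in their simulations of the gamma kernel hazard rate estimator, which they judged insignificant. This paper asks whether such a decrease can be real under their dependence and censoring assumptions. It can, and censoring can even turn a divergent estimator into a consistent one.

Let $T_1,\dots,T_n$ be survival times with distribution function $F$, hazard rate $h$ and cumulative hazard $\Lambda$. Let $C_1,\dots,C_n$ be censoring times with distribution function $G$. The data are $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. A bar denotes a survival function, so that $X_i$ has survival function $\bar H=\bar F\bar G$.

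**Definition 1.** The α-mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $l\ge1$, $A\in\sigma(T_i,\,i\le l)$ and $A'\in\sigma(T_i,\,i\ge l+k)$.

For independent data, Tanner and Wong (1983) compute the mean and variance of the kernel hazard rate estimator, and Ramlau-Hansen (1983) analyses it with martingales. Cai (1998) and Liebscher (2002) treat α-mixing data on intervals where $\bar H$ stays away from zero. The gamma kernel is due to Chen (2000). It is applied to hazard rates by Bouezmarni and Rombouts (2006) under $\alpha(k)=O(k^{-\beta})$ with $\beta>3$, and for independent data by Bouezmarni, El Ghouch and Mesfioui (2011) and Breuil and Kaakaï (2025).

In this literature the leading variance is proportional to $h/\bar H$. It increases with censoring and does not involve the dependence. The expansion of Bouezmarni and Rombouts is stated over the whole support, but its constant $\int x^{-1/2}h/\bar H\,dx$ is infinite for every distribution considered below. The error is then driven by the largest observations. Extremes of independent censored data are studied by Einmahl, Fils-Villetard and Guillou (2008) and Maller and Resnick (2020).

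Dependence and censoring compete at these extremes. The mixing rate allows survival times near $x$ to arrive in clusters of size $\bar F(x)^{-1/\beta}$, and censoring retains a fraction $\bar G(x)$ of each cluster. If $\bar G\approx\bar F^{p/(1-p)}$, the clusters are destroyed when $p>1/(\beta+1)$. We prove that, for smooth heavy-tailed hazard rates, dependence is negligible above this threshold. For Weibull-type and Pareto-type tails we also determine the worst case below it. To our knowledge, neither the threshold nor the reversed effect of censoring has been described before.

Section 2 recalls the estimator and Section 3 states the results. Section 4 constructs the least favourable survival times and gives an example. Section 5 concludes, and the appendix contains the proofs.

## 2 Gamma kernel estimator

For a bandwidth $b>0$, the kernel of Chen (2000) is

$$K(x,b)(t)=\frac{t^{\rho_b(x)-1}e^{-t/b}}{b^{\rho_b(x)}\Gamma(\rho_b(x))},\qquad \rho_b(x)=\begin{cases}x/b,&x\ge2b,\\ \frac14(x/b)^2+1,&0\le x<2b.\end{cases}$$

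Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered observations and $\delta_{(i)}$ their indicators. The hazard rate estimator is

$$\hat h_b(x)=\sum_{i=1}^nq_i\,K(x,b)(X_{(i)}),\qquad q_i=\frac{\delta_{(i)}}{n-i+1}.$$

Writing $\|\cdot\|$ for the norm of $L^2(0,\infty)$, we study

$$\mathrm{MISE}(b)=E\|\hat h_b-h\|^2 .$$

Since the largest observation can receive weight one, it is not obvious that this error can tend to zero. What makes it possible is that the kernel attached to an observation $t$ has width of order $\sqrt{bt}$, which grows with $t$.

## 3 Convergence properties

**Condition 1.**

(C1) *The sequence $\{T_i\}$ is stationary, and $\alpha(k)=O(k^{-\beta})$ for a given $\beta>2$.*

(C2) *The $C_i$ are i.i.d. and independent of $\{T_i\}$.*

**Condition 2.**

(C3) *$h$ is positive on $(0,\infty)$ and twice continuously differentiable on $[0,\infty)$, and $(1+x)^2h''(x)$ is bounded.*

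(C4) *$h$ is regularly varying at infinity with index $\gamma-1$, where $0\le\gamma<1/2$, and $xh(x)\to\theta\in(1/2,\infty]$.*

(C5) *$\bar G(x)=\exp(-\int_0^xg)$ for a bounded $g\ge0$, and $g(x)/(g(x)+h(x))\to p\in[0,1)$ as $x\to\infty$.*

Joint densities are not required, and ties among the $T_i$ are allowed. Complete data correspond to $g=0$. The restriction $\gamma<1/2$ makes $h$ square integrable; if $h$ were not, the error would be infinite. We call the tail *Weibull-type* if $\gamma>0$ and *Pareto-type* if $\theta<\infty$. The log-normal distribution also satisfies (C3) and (C4), with $\gamma=0$ and $\theta=\infty$.

Define $u_n$ by $n\bar H(u_n)=1$, and put

$$B=\frac14\int_0^\infty x^2h''(x)^2dx\in(0,\infty),\qquad \xi=\frac{1-p}{\theta}\in[0,2),\qquad a=\frac{\beta}{\beta+1}.$$

**Theorem 1. (mean integrated squared error above the threshold)**

*Assume Conditions 1 and 2, and let $p>1/(\beta+1)$. For every sequence $b\to0$,*

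$$\mathrm{MISE}(b)\sim Bb^2+V_nb^{-1/2}+\int_{u_n}^\infty h^2,\qquad V_n=\frac{1-p}{2\sqrt{\pi u_n}}\sum_{r\ge1}\frac{\Gamma(r+\xi/2)}{r\cdot r!}.\tag{1}$$

The right side depends only on $F$ and $G$, so the error is asymptotically that of independent survival times. The best bandwidth is $(V_n/4B)^{2/5}$, and the resulting error has order $u_n^{-2/5}$ when $\gamma<3/10$.

For Weibull-type tails, the last two terms of (1) are asymptotically proportional to $(1-p)^{1-1/(2\gamma)}$ and $(1-p)^{2-1/\gamma}$. Both increase with $p$. Below the threshold the effect of censoring is reversed. The statements involve a sequence $T^*$, constructed in Section 4, which satisfies (C1) and depends only on $F$ and $\beta$.

**Theorem 2. (exact worst case below the threshold)**

*Assume Conditions 1 and 2 with a Weibull-type tail, and let $p<1/(\beta+1)$. Put $v_n=\Lambda^{-1}(a\log n)$. For every sequence $b\to0$,*

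$$\mathrm{MISE}(b)\le(1+o(1))\big(Bb^2+W_nb^{-1/2}\big),\qquad W_n=\Big(1-\frac{a}{1-p}\Big)^2\frac{(\log n)^2}{2\sqrt{\pi v_n}}.\tag{2}$$

*Equality holds for the survival times $T^*$ if $\log(1/b)=o(\log n)$.*

The coefficient $W_n$ exceeds $V_n$ by a factor of order $(\log n)^2$. It is strictly decreasing in $p$, because $v_n$ does not depend on $p$. The next result shows that the threshold can decide consistency.

**Proposition 1. (censoring can restore consistency)**

*Assume Conditions 1 and 2, and let $h(x)\sim c_0x^{\gamma-1}$ with $c_0>0$ and $0<\gamma<1/2$.*

(i) *If $p>1/(\beta+1)$, or if $p<1/(\beta+1)$ and $\gamma<1/4$, then $\mathrm{MISE}(b)\to0$ for $b=1/\log\log n$.*

(ii) *If $p<1/(\beta+1)$ and $\gamma\ge1/4$, then for $T^*$ we have $\mathrm{MISE}(b)\to\infty$ for every sequence $b\to0$.*

For Pareto-type tails, Theorem 1 gives the optimal error $n^{-2(1-p)/(5\theta)+o(1)}$ above the threshold. Below it, the worst-case exponent no longer depends on $p$.

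**Proposition 2. (Pareto-type tails below the threshold)**

*Assume Conditions 1 and 2 with $\theta<\infty$, and let $p<1/(\beta+1)$. The bandwidth $b=n^{-a/(5\theta)}$ gives $\mathrm{MISE}(b)\le n^{-2a/(5\theta)+o(1)}$. For $T^*$, every sequence $b\to0$ gives $\mathrm{MISE}(b)\ge n^{-2a/(5\theta)-o(1)}$.*

Under the mixing assumption of Bouezmarni and Rombouts (2006), the threshold becomes a single number.

**Proposition 3. (one quarter of censoring)**

*Assume (C2) and Condition 2, with a Weibull-type or Pareto-type tail. Then $p\ge1/4$ is necessary and sufficient for (1) to hold for every $b\to0$ and every stationary sequence with marginal $F$ and $\alpha(k)=O(k^{-\beta})$ for some $\beta>3$.*

## 4 A least favourable sequence

We let high values persist for a long time, in the spirit of the examples of Doukhan, Massart and Rio (1994). For $j\ge1$, put $m_j=\lceil e^{j/\beta}\rceil$ and define $\pi_j$ by

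$$(1-\pi_j)^{m_j}=\frac{1-e^{-j}}{1-e^{-j-1}}.$$

Then $m_j\pi_j\asymp e^{-j}$ and $\pi_j\asymp e^{-j/a}$.

Independently for each $j\ge1$ and $s\in\mathbb Z$, an *episode of level $j$* starts at time $s$ with probability $\pi_j$. It covers the times $s,\dots,s+m_j-1$. Let $N_i$ be the highest level of an episode covering $i$, with $N_i=0$ if there is none. A telescoping product gives $P(N_i<j)=1-e^{-j}$.

Let the $U_i$ be i.i.d., independent of the episodes, and standard exponential conditioned to lie in $[0,1)$. Set

$$T_i^*=\Lambda^{-1}(N_i+U_i).$$

This sequence is stationary. Its marginal is $F$, because $N_i+U_i$ is standard exponential.

To check (C1), delete all episodes starting at times $s\le0$. This makes $(T_i^*)_{i\ge k}$ independent of the original $(T_i^*)_{i\le0}$, and changes it with probability at most $\sum_{j:\,m_j>k}m_j\pi_j=O(k^{-\beta})$. Hence $\alpha(k)=O(k^{-\beta})$.

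Given the levels, the $T_i^*$ are independent with densities at most $h/(1-e^{-1})$. The joint densities of $(T_0^*,T_k^*)$ are therefore bounded uniformly in $k\ge1$. Thus the usual bounded joint density assumption does not remove the phenomenon.

As an example, take $\bar F(x)=\exp\{1-(1+x)^{1/4}\}$, $\bar G=\bar F^{p/(1-p)}$ and $\beta=4$. Here $p$ is exactly the probability of censoring, and the threshold is 20%. The formulas give

$$W_n\to\frac{(1-5p)^2}{32\sqrt\pi\,(1-p)^2},\qquad V_n\sim\frac{\pi^{3/2}}{12(1-p)(\log n)^2}.$$

Table 1: Asymptotic error for the survival times $T^*$.

| % censoring | Coefficient of $b^{-1/2}$ | Error for the best $b\to0$ |
|---|---|---|
| 0 | $0.0176$ | diverges |
| 10 | $0.0054$ | diverges |
| 15 | $0.0015$ | diverges |
| 25 | $0.619/(\log n)^2$ | order $(\log n)^{-8/5}$ |
| 50 | $0.928/(\log n)^2$ | order $(\log n)^{-8/5}$ |

These entries are asymptotic values, not simulations. They do not explain the particular decreases seen by Bouezmarni and Rombouts, whose Weibull design is geometrically mixing and has an unbounded hazard rate.

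## 5 Conclusion

Under Conditions 1 and 2, a limiting censored fraction above $1/(\beta+1)$ makes dependence negligible in the error of the gamma kernel estimator on the half-line. Below this value, additional censoring lowers the worst-case variance constant for Weibull-type tails and leaves the worst-case exponent unchanged for Pareto-type tails. These are properties of this estimator and this loss, and do not mean that censoring adds information. The critical case $p=1/(\beta+1)$ is not treated.

## Appendix

The letter $c$ denotes positive constants that do not depend on $n$ or on $b\le1$. Write $k_t=K(\cdot,b)(t)$ and $\mathcal K\varphi=\int_0^\infty k_t\varphi(t)\,dt$. Let $t_j=\Lambda^{-1}(j)$ and $A_j=\max_{1\le l\le j}t_l^{-1/2}e^{l/a}$.

Condition 2 gives $h(x)\le cx^{-1/2}$, $\log x/\Lambda(x)\to1/\theta$ and $-\log\bar H\sim\Lambda/(1-p)$. Consequently

$$t_j=e^{j/\theta+o(j)},\quad \bar H(t_j)=e^{-j/(1-p)+o(j)},\quad A_j=e^{j(1/a-1/(2\theta))+o(j)},\quad u_n=n^{\xi+o(1)}.\tag{3}$$

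We use Lemma 2 of Merlevède, Peligrad and Utev (1997). For square integrable random elements $Z,Z'$ of a separable Hilbert space, with mixing coefficient $\alpha$ between their σ-fields,

$$|E\langle Z,Z'\rangle-\langle EZ,EZ'\rangle|\le18\int_0^\alpha Q_{\|Z\|}(u)\,Q_{\|Z'\|}(u)\,du,$$

where $Q_{\|Z\|}(u)=\inf\{y:P(\|Z\|>y)\le u\}$. Since $\#\{k:\alpha(k)>u\}\le cu^{-1/\beta}$, every Hilbert-valued $\varphi$ satisfies

$$E\Big\|\sum_{i=1}^n\big(\varphi(T_i)-E\varphi(T_i)\big)\Big\|^2\le cn\,|\varphi|_\beta^2,\qquad |\varphi|_\beta^2:=\int_0^1u^{-1/\beta}Q^2_{\|\varphi(T_1)\|}(u)\,du.\tag{4}$$

An index set $\mathcal A$ is called *$x$-admissible* if $\{i:T_i<x\}\subset\mathcal A\subset\{i:T_i\le x\}$. The first lemma adapts the dyadic argument of Rio (2017, Chapter 7).

**Lemma 1.** *For $n\ge2$, with the supremum taken over all $x$ and all $x$-admissible $\mathcal A$,*

$$E\sup\Big\|\sum_{i\in\mathcal A}\varphi(T_i)-n\int_0^x\varphi\,dF\Big\|^2\le cn(\log n)^2|\varphi|_\beta^2 .$$

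**Proof of Lemma 1.** For each $l\le L=\lceil\log_2n\rceil$, partition $(0,\infty)$ into $2^l$ intervals $I$ of equal $F$-probability. Let $Z(I)$ and $Z'(I)$ be the centred sums of $\varphi1_I$ and $\|\varphi\|1_I$.

The vector $(\varphi1_I)_I$ has norm $\|\varphi\|$ in the direct sum. Hence (4) gives $\sum_IE\|Z(I)\|^2\le cn|\varphi|_\beta^2$ at each level, and likewise for $Z'$.

Let $I$ be the interval of level $L$ containing $x$. The region to its left is a union of at most one interval from each level. The contribution of $I$ itself is at most $|Z'(I)|+2n\int_I\|\varphi\|dF$, and $n\int_I\|\varphi\|dF\le\sqrt n\,|\varphi|_\beta$ by the Cauchy–Schwarz inequality. Minkowski's inequality over the levels finishes the proof. ∎

**Lemma 2.**

(a) *$\|k_t\|^2\le c(bt)^{-1/2}$. For $\varphi\in L^2$, $\|\mathcal K\varphi\|\le c\|\varphi\|$, and $\mathcal K\varphi\to\varphi$ in $L^2$ as $b\to0$.*

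(b) *If $t/b\to\infty$ and $|t'-t|=o(\sqrt{bt})$, then $\langle k_t,k_{t'}\rangle\sim(4\pi bt)^{-1/2}$. The same holds with the integral restricted to $x\ge t/4$.*

(c) *$\|\mathcal Kh-h\|^2\sim Bb^2$ as $b\to0$, and $|\langle\mathcal Kh-h,k_t\rangle|\le cb/t$.*

**Proof of Lemma 2.** Put $y=x/b$, $s=t/b$ and $m=\rho_b(x)-1$, so that $m\ge0$ and $|m-y|\le1$. Stirling's formula and $\log w\le2(\sqrt w-1)$ give

$$bk_t(x)=\frac{s^me^{-s}}{\Gamma(m+1)}\le\frac{c\,e^{-(\sqrt m-\sqrt s)^2}}{\sqrt{1+m}}\le\frac{c\,e^{-(\sqrt y-\sqrt s)^2/2}}{\sqrt{1+y}}.\tag{5}$$

Integrating in the variable $\sqrt y$ yields the bound on $\|k_t\|^2$, together with

$$\int_0^\infty k_t(x)\,dx\le c,\qquad\int_0^{t/4}k_t(x)\,dx\le cb/t.\tag{6}$$

As $\int k_t(x)\,dt=1$, Schur's test bounds $\mathcal K$ on $L^2$.

At $y=s+w\sqrt s$, Stirling's formula shows that $\sqrt s\,bk_t(x)$ and $\sqrt s\,bk_{t'}(x)$ tend to the standard normal density at $w$. The bound (5) provides domination on $y\ge s/4$ and makes the remaining range negligible. This proves (b).

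Now let $\varphi$ be twice continuously differentiable with $|\varphi''(t)|\le c(1+t)^{-2}$, and let $\zeta$ have density $K(x,b)$. For $x\ge2b$ we have $E\zeta=x$. The functions $\pm\varphi(t)-c\log(1+t)$ are convex and the logarithm is concave, so

$$|\mathcal K\varphi(x)-\varphi(x)|\le cE\log\frac{1+x}{1+\zeta}\le\frac{cx}{1+x}E\log\frac x\zeta\le\frac{cb}{1+x}.\tag{7}$$

The last step uses $\log y-\Gamma'(y)/\Gamma(y)\le1/y$. For $x<2b$, the final bound in (7) holds because $\varphi'$ is bounded and $E|\zeta-x|\le4b$. Since smooth compactly supported functions are dense in $L^2$, (a) follows.

Taylor's formula gives $(\mathcal Kh-h)(x)/b\to xh''(x)/2$ for $x>0$. With (7), dominated convergence proves the first part of (c). The second part follows from (6) and (7). ∎

Order the survival times as $T_{[1]}\ge\dots\ge T_{[n]}$, breaking ties by index. Let $C_{[r]}$ be the associated censoring times and put $Y_r=\#\{l\le r:C_{[l]}\ge T_{[r]}\}$. The next lemma is a conditional analogue of the martingale decomposition of Aalen (1978). Conditioning on the event times under i.i.d. censoring is also used by Li and Small (2023).

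**Lemma 3.** *Let $1\le J\le\log n$ be an integer, $z=t_J$ and $S=\sum_{X_{(i)}>z}q_ik_{X_{(i)}}$. Then*

$$\hat h_b=\mathcal K(h1_{[0,X_{(n)}\wedge z]})+M+R+S,$$

*where $EM=0$ and*

$$E\|M\|^2=E\sum_{X_{(i)}\le z}q_i^2\|k_{X_{(i)}}\|^2-E\sum_{T_{[r]}\le z}\frac{I(Y_r>0)}{r^2}\|k_{T_{[r]}}\|^2,\tag{8}$$

$$E\|R\|^2\le\frac{c(\log n)^6A_J}{n\sqrt b},\qquad\|S\|^2\le\frac{c(\log n)^2}{\sqrt{bz}}\,I(X_{(n)}>z).\tag{9}$$

**Proof of Lemma 3.** The bound on $S$ follows from Lemma 2(a) and $\sum q_i\le1+\log n$.

Almost surely $\hat h_b=\sum_rq_{[r]}k_{T_{[r]}}$, where $q_{[r]}=I(C_{[r]}\ge T_{[r]})/Y_r$ and $0/0=0$. This remains true with ties, since tied failures receive consecutive denominators. Put

$$d_r=q_{[r]}-I(Y_r>0)/r,\qquad M=\sum_{T_{[r]}\le z}d_rk_{T_{[r]}}.$$

Given the survival times, the $C_{[l]}$ are i.i.d. Averaging $d_r$ over the permutations of $C_{[1]},\dots,C_{[r]}$ gives zero, and these permutations leave $d_l$ unchanged for $l>r$. The $d_r$ are therefore conditionally centred and orthogonal. Moreover, $d_r^2$ and $q_{[r]}^2-I(Y_r>0)/r^2$ have the same conditional mean. This proves (8).

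What remains is

$$R=\sum_{r\in\mathcal A}r^{-1}k_{T_{[r]}}-\mathcal K(h1_{[0,x]}),\qquad x=X_{(n)}\wedge z,$$

where $\mathcal A=\{r:Y_r>0,\ T_{[r]}\le z\}$ corresponds to an $x$-admissible set. Split $R$ over the cells $I_j=[t_j,t_{j+1})$, $0\le j<J$, and replace $1/r$ by $1/(n\bar F(T_{[r]}))$.

After this replacement, Lemma 1 applies with $\varphi_j(t)=k_t1_{I_j}(t)/\bar F(t)$. For $j\ge1$, Lemma 2(a) and $P(T_1\in I_j)\le e^{-j}$ give $|\varphi_j|_\beta^2\le c(bt_j)^{-1/2}e^{j/a}$. For $j=0$, the inequality $F(t)\le ct$ bounds the squared quantile function by $c(bu)^{-1/2}$. As $\beta>2$, we get $|\varphi_0|^2_\beta\le cb^{-1/2}$.

The cost of the replacement in cell $j$ is at most

$$\varepsilon_j\sum_{T_{[r]}\in I_j}r^{-1}\|k_{T_{[r]}}\|,\qquad\varepsilon_j=\max_{T_{[r]}\in I_j}\Big|1-\frac r{n\bar F(T_{[r]})}\Big|.$$

The ranks $r+1,\dots,n$ form a $T_{[r]}$-admissible set. Applying Lemma 1 and (4) to $1_{[t_j,\infty)}$ thus gives $E\varepsilon_j^2\le c(\log n)^2e^{j/a}/n$. For $j\ge1$, the sum multiplying $\varepsilon_j$ is at most $c(\log n)(bt_j)^{-1/4}$.

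For $j=0$, Chebyshev's sum inequality bounds that sum by $c(\log n)b^{-1/4}\Theta$, where $\Theta=n^{-1}\sum T_i^{-1/4}$. We have $\varepsilon_0\le e$, and $\operatorname{Var}\Theta\le c/n$ by (4). Hence

$$E(\varepsilon_0\Theta)^2\le2(E\Theta)^2E\varepsilon_0^2+2e^2\operatorname{Var}\Theta\le c(\log n)^2/n.$$

Each cell therefore contributes a second moment of at most $c(\log n)^4A_J/(n\sqrt b)$. Minkowski's inequality gives (9). ∎

**Lemma 4.** *Let $\Psi=\min(\bar H,\bar F^{1/a})$ and $w_n=\min\{1,1/(n\Psi)\}$. Then $P(X_{(n)}\le x)\le cw_n(x)$, and for $z\ge1$,*

$$E\sum_{X_{(i)}\le z}\frac{X_{(i)}^{-1/2}}{(n-i+1)^2}\le\frac cn+c\int_1^\infty x^{-3/2}w_n(x\wedge z)\,dx.\tag{10}$$

**Proof of Lemma 4.** Given the survival times, $Y(x)=\#\{i:X_i>x\}$ is binomial with parameters $\#\{i:T_i>x\}$ and $\bar G(x)$. By (4),

$$\operatorname{Var}Y\le n\bar H+cn\bar G^2\bar F^{1-1/\beta}\le c(n\bar H)^2/(n\Psi).$$

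Chebyshev's inequality gives $E(1+Y(x))^{-1}\le cw_n(x)$, and the first claim follows.

The sum in (10) equals $\frac12\int_0^\infty x^{-3/2}\sum_{Y(x\wedge z)<r\le n}r^{-2}\,dx$. The inner sum is at most $2/(1+Y(x\wedge z))$, which handles $x$ bounded away from zero.

For small $x$, the inner sum is at most $4(n-Y(x))/n^2+2I(Y(x)<n/2)$, and

$$\operatorname{Var}Y(x)\le nG(x)+cnF(x)^{1-1/\beta}.$$

The inner sum thus has mean at most $cx^{1-1/\beta}/n$. This is integrable against $x^{-3/2}$ near zero, because $\beta>2$. ∎

### Proof of Theorem 1

Since $1/(1-p)>1/a$, we have $\bar G\bar F^{-1/\beta}\to0$, and so $\Psi\ge c\bar H$. Fix $\kappa\in(1/2,\theta)$. By (C4),

$$n\bar H(x)\ge c(u_n/x)^\kappa,\qquad1\le x\le u_n.\tag{11}$$

*Step 1: the largest observations.* This is a thinning argument of a classical type; see Kallenberg (1975). Fix $\lambda>0$ and let $x$ satisfy $n\bar H(x)=\lambda$. Given the survival times, the points $(n\bar H(X_i),\delta_i)$ are independent. Each falls in $(0,\lambda)\times\{0,1\}$ with probability at most $\bar G(x)\to0$.

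The conditional mean numbers of points in this set and in $(0,\lambda)\times\{1\}$ are

$$\sum_i\bar G(x)I(T_i>x)\quad\text{and}\quad\sum_i\bar G(T_i)I(T_i>x).$$

Their expectations are $\lambda$ and $n\int_x^\infty h\bar H\to(1-p)\lambda$. By (4), their variances are at most $c\lambda\bar G(x)\bar F(x)^{-1/\beta}\to0$.

By the Poisson approximation for independent rare events, the points converge to a unit-rate Poisson process $Z_1<Z_2<\cdots$ with independent Bernoulli$(1-p)$ marks. Since $x(h(x)+g(x))\to1/\xi$, it follows that $X_{(n-r+1)}/u_n$ converges in law to $Z_r^{-\xi}$, jointly with its mark, for each fixed $r$.

*Step 2: the diagonal sum.* For $0<\eta<1$, (10), (11) and Lemma 2(a) give

$$\sqrt{bu_n}\;E\sum_{X_{(i)}\le\eta u_n}q_i^2\|k_{X_{(i)}}\|^2\le c\sqrt{u_n}/n+c\eta^{\kappa-1/2}.$$

Here $\sqrt{u_n}/n\to0$ because $\xi<2$. On $X_{(i)}>\eta u_n$, the rescaled term with $n-i+1=r$ is at most $cr^{-2}\eta^{-1/2}$, so Step 1, Lemma 2(b) and dominated convergence apply. Letting $\eta\to0$ and using $EZ_r^{\xi/2}=\Gamma(r+\xi/2)/\Gamma(r)$, we obtain

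$$E\sum_{i=1}^nq_i^2\|k_{X_{(i)}}\|^2\sim V_nb^{-1/2}.\tag{12}$$

*Step 3: the remainders.* Choose $\epsilon>0$ with $1-p+\epsilon<a$, and apply Lemma 3 with $J=\lceil(1-p+\epsilon)\log n\rceil$. By (3), for large $n$ and some $\epsilon'>0$,

$$z>u_n,\qquad n\bar H(z)\le n^{-\epsilon},\qquad A_J/n\le n^{-\epsilon'}u_n^{-1/2}.$$

Thus $E\|R\|^2$ and $E\|S\|^2$ are $o(V_nb^{-1/2})$.

The terms of (12) with $X_{(i)}>z$ contribute at most $E\|S\|^2$, because the kernels are nonnegative. Next apply (10) to the complete sample, for which $\Psi=\bar F^{1/a}$, and integrate cell by cell. This bounds the second expectation in (8) by $cJA_J/(n\sqrt b)$. Hence $E\|M\|^2\sim V_nb^{-1/2}$.

By Lemmas 2(a) and 4 and the bound $h(x)\le cx^{-1/2}$,

$$E\big\|\mathcal K\big(h1_{[0,X_{(n)}\wedge z]}-h1_{[0,u_n]}\big)\big\|^2\le\frac cn+c\int_1^{u_n}\frac{x^{-1/2}h}{n\bar H}\,dx+c\int_{u_n}^\infty x^{-1/2}h\,n\bar H\,dx.$$

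The last integral is at most $u_n^{-1/2}$. In the first, (11) and the substitution $\lambda=n\bar H(x)$ give the bound $cu_n^{-1/2}\int_1^\infty\lambda^{1/(2\kappa)-2}d\lambda$. The right side is therefore $O(u_n^{-1/2})=o(V_nb^{-1/2})$.

*Step 4: the bias.* Up to negligible terms, $\hat h_b-h$ is now the sum of the centred variable $M$ and the deterministic function

$$(\mathcal Kh-h)-\mathcal K(h1_{(u_n,\infty)}).$$

By Potter's bounds (Bingham, Goldie and Teugels, 1987), $h(u_nx)/h(u_n)\to x^{\gamma-1}$ in $L^2(1,\infty)$. Rescaling by $u_n$ changes the bandwidth to $b/u_n$. Lemma 2(a) then gives $\|\mathcal K(h1_{(u_n,\infty)})\|^2\sim\int_{u_n}^\infty h^2$.

By Lemma 2(c), $\|\mathcal Kh-h\|^2\sim Bb^2$, and the cross term is at most

$$cb\int_{u_n}^\infty\frac{h(t)}t\,dt\le cbu_n^{-1/2}\Big(\int_{u_n}^\infty h^2\Big)^{1/2}=o\Big(b^2+\int_{u_n}^\infty h^2\Big).$$

This proves (1). ∎

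The remaining proofs need a description of the largest values of $T^*$.

**Lemma 5.** *Let the survival times be $T^*$, let $p<1/(\beta+1)$, and fix $0<\epsilon<a$. Put $J=\lfloor(a-\epsilon)\log n\rfloor$ and $j=\max_{i\le n}N_i$, and let $m$ be the number of $i\le n$ with $N_i=j$. With probability tending to one,*

$$J\le j\le(a+\epsilon)\log n\quad\text{and}\quad m\ge e^{j/\beta}.\tag{13}$$

*Moreover, with $t^*=\Lambda^{-1}((a+\epsilon)\log n+1)$, there are $c_1,c_2>0$ such that for large $n$ and all $b\le1$,*

$$\mathrm{MISE}(b)^{1/2}\ge c_1(bt^*)^{-1/4}-c_2\Big(\int_{t_J/4}^\infty h^2\Big)^{1/2}.\tag{14}$$

**Proof of Lemma 5.** We have $n\pi_J\to\infty$, $\;n\sum_{l>(a+\epsilon)\log n}\pi_l\to0$ and $P(N_1\vee N_n\ge J)\to0$. These give the bounds on $j$. They also show that, with probability tending to one, an episode of level $j$ lies entirely within $[1,n]$. This proves (13).

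Condition on levels satisfying (13), and put $v=t_{j+1}$. The $m$ top individuals are then i.i.d. with a continuous survival function $\bar F_j$ on $[t_j,v)$. All the others have $X_i<t_j$. Since $1/\beta-p/(1-p)=1/a-1/(1-p)>0$,

$$\log\big(m\bar G(v)\big)\ge j\Big(\frac1a-\frac1{1-p}+o(1)\Big)\to\infty.\tag{15}$$

Choose $t\in[t_j,v)$ with $m\bar F_j(t)\bar G(v)=1$. By (C5), $\bar G(t)\le c\bar G(v)$. Consider the event that exactly one individual has $X_i>t$, and that this individual has $C_i>v$. Its conditional probability is

$$\big(1-\bar F_j(t)\bar G(t)\big)^{m-1}\ge(1-c/m)^{m-1},$$

which is bounded away from zero. On this event $\delta_{(n)}=1$, so $\hat h_b\ge k_{X_{(n)}}$, with $t_J\le X_{(n)}\le t^*$. Lemma 2(b) and the triangle inequality on $(t_J/4,\infty)$ give (14). ∎

### Proof of Theorem 2

Put $D=1-a/(1-p)>0$. Fix $0<\epsilon<a$, and apply Lemma 3 with $J=\lfloor(a-\epsilon)\log n\rfloor$. As $\Lambda^{-1}$ is regularly varying with index $1/\gamma$, we have $z/v_n\to(1-\epsilon/a)^{1/\gamma}$ and $W_n=n^{o(1)}$.

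By (3), both $w_n(z)$ and $A_J/n$ are $O(n^{-\epsilon})$. Hence (8)–(10) give $E\|M\|^2+E\|R\|^2=o(W_nb^{-1/2})$. Karamata's theorem gives $\int_z^\infty h^2\asymp\Lambda(z)^2/z$, so

$$E\|\mathcal K(h1_{(X_{(n)}\wedge z,\infty)})\|^2\le c(\log n)^2/z+cw_n(z)=o(W_n).$$

Finally, $|\langle\mathcal Kh-h,S\rangle|\le cb(\log n)/z=o(W_n)$ by Lemma 2(c). Since $\|S\|^2=O(W_nb^{-1/2})$ by (9), we conclude that

$$\mathrm{MISE}(b)=Bb^2+E\|S\|^2+o\big(b^2+W_nb^{-1/2}\big).\tag{16}$$

*Upper bound.* By Lemma 2(b),

$$\|S\|\le(1+o(1))(4\pi bz)^{-1/4}\big(1+\log^+Y(z)\big).$$

We always have $Y(z)\le n$. By Markov's inequality, outside an event of probability at most $n^{-\epsilon}$,

$$Y(z)\le n^{1+\epsilon}\bar H(z)=n^{D+\epsilon+\epsilon/(1-p)+o(1)}.$$

Therefore $\limsup\sqrt b\,E\|S\|^2/W_n\le1+O(\epsilon)$. Inserting this in (16) and letting $\epsilon\to0$ proves (2).

*Equality for $T^*$.* Condition on levels satisfying (13), and keep the notation of the proof of Lemma 5. Since $h\to0$, the cell lengths tend to infinity. For large $n$, the interval $I=[v-\sqrt b,v)$ thus lies inside the top cell. Put $\mu=\sum_{X_{(i)}\in I}q_i$. Nonnegativity of the kernels and Lemma 2(b) give

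$$\|S\|^2\ge(1+o(1))(4\pi bt^*)^{-1/2}\mu^2.$$

Let $\sigma=\bar F_j(v-\sqrt b)=(e^{\int_Ih}-1)/(e-1)$. Then $\sigma\ge c\sqrt b\,h(v)=n^{-o(1)}$, because $\log(1/b)=o(\log n)$.

A binomial$(m-1,w)$ variable $Z$ satisfies $E(1+Z)^{-1}=(1-(1-w)^m)/(mw)$. The conditional mean of $\mu$ is therefore

$$\int_I\big\{1-(1-\bar F_j\bar G)^m\big\}\frac{dF_j}{\bar F_j}\ \ge\ \int_0^\sigma\frac{1-e^{-m\bar G(v)s}}s\,ds\ \ge\ \log\big(1+m\bar G(v)\sigma\big).$$

The last step uses $(1-e^{-y})/y\ge1/(1+y)$. By (13) and (15), this mean is at least $\{D(1-\epsilon/a)+o(1)\}\log n$.

Now $t^*/v_n\to(1+\epsilon/a)^{1/\gamma}$, and (13) has probability tending to one. Jensen's inequality gives $\liminf\sqrt b\,E\|S\|^2/W_n\ge1-O(\epsilon)$. Letting $\epsilon\to0$ in (16) completes the proof. ∎

### Proof of Proposition 1

Here $V_n\asymp(\log n)^{-1/(2\gamma)}$ and, below the threshold, $W_n\asymp(\log n)^{2-1/(2\gamma)}$. Part (i) follows from (1) and (2).

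For (ii), every subsequence has a further subsequence along which either $\log(1/b)=o(\log n)$, or $b\le n^{-\eta}$ for some $\eta>0$. In the first case equality holds in (2), and $W_nb^{-1/2}\to\infty$. In the second case (14) gives divergence, since $t^*=n^{o(1)}$. ∎

### Proof of Proposition 2

Apply Lemma 3 with $J=\lfloor a\log n\rfloor$. We have $\Psi(x)=x^{-\theta/a+o(1)}$, with $\theta/a>1/2$. Together with (3), this shows that each of

$$z^{-1/2},\qquad A_J/n,\qquad\int_1^\infty x^{-3/2}w_n(x)\,dx$$

is at most $n^{-a/(2\theta)+o(1)}$. Since $h^2(x)\le c(1+x)^{-3/2}$, Lemma 4 gives the same bound for $E\|\mathcal K(h1_{(X_{(n)}\wedge z,\infty)})\|^2$. By (8)–(10), uniformly in $b\le1$,

$$E\|\hat h_b-\mathcal Kh\|^2\le b^{-1/2}n^{-a/(2\theta)+o(1)}.\tag{17}$$

Lemma 2(c) now gives the upper bound.

For the lower bound, fix small $\eta,\epsilon>0$. If $b\ge n^{-a/(5\theta)+\eta}$, then (17) is $o(b^2)$, and the triangle inequality gives $\mathrm{MISE}(b)\ge cb^2$. Otherwise,

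$$(bt^*)^{-1/2}\ge n^{-2a/(5\theta)-\eta/2-\epsilon/(2\theta)-o(1)},$$

which dominates $\int_{t_J/4}^\infty h^2=n^{-(a-\epsilon)/\theta+o(1)}$. Apply (14) and let $\eta,\epsilon\to0$. ∎

### Proof of Proposition 3

If $p\ge1/4$ and $\beta>3$, then $p>1/(\beta+1)$ and Theorem 1 applies.

If $p<1/4$, choose $\beta>3$ with $p<1/(\beta+1)$, and take the survival times $T^*$. For a Weibull-type tail, let $b=\exp(-\sqrt{\log n})$. By Theorem 2, the ratio of the two sides of (1) is asymptotic to $W_n/V_n\to\infty$. For a Pareto-type tail, (1) would give the error $n^{-2(1-p)/(5\theta)+o(1)}$ at $b=u_n^{-1/5}$. This contradicts Proposition 2, because $1-p>a$. ∎
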